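# Which Semantic Tasks Transfer Together in a Frozen Rate–Distortion–Perception Code

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a frozen rate–distortion–perception (RDP) code is known to transfer some conditional-generation tasks. We ask which other tasks it is then forced to transfer. The source is finite and memoryless, a task is a channel from the source to a semantic condition, and transfer means vanishing block total variation. For two finite tasks $Q$ and $V$, the answer is governed by a single-letter coefficient $\kappa(Q,V)$, a less-noisy comparison in which the reference input is a point mass. If $\kappa<1$, every code that transfers $Q$ transfers $V$, with an error bound independent of the blocklength. If $\kappa>1$, some code transfers $Q$ while its error on $V$ tends to one. This determines the closure of the set of forced tasks, although the case $\kappa=1$ is left open. A task can force another that has larger mutual information with the source. For several finite tasks with positive entries, we give a multi-letter characterization that is exact up to arbitrarily small noise on the new task. For binary attributes observed in independent Gaussian noise, we classify the closures of the transfer regions: they are exactly the nonempty closed, convex, down-closed sets of signal-to-noise vectors. All constructed codes are compatible with one RDP factorization and have any prescribed rate above the source entropy.

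## I. Introduction

An RDP code reconstructs its source with small distortion and nearly the correct distribution [2], [3]. Jeon, Hwang, and Lim [1] study the reuse of such a code for a task specified after the code has been built. In their Full-Model Transfer, a source block is drawn conditionally on a semantic sequence $S^n$ and passed through the frozen code. The task transfers if the reconstruction has asymptotically the prescribed joint law with $S^n$.

Their result is a pair of bounds [1, Thm. 8]. Let $C$ be the recurrent-class label of the single-letter test channel. Every compatible code of rate $R_0$ transfers the tasks with $X-C-S$, and transfers only tasks with $I(S;X|C)\le R_0-H(C)$. An example shows that a particular code can support more than the guaranteed tasks. The structure of the set of all tasks supported by one code is not determined there.

That structure matters to a user who can validate a code on a few tasks but cannot inspect it. Our question is: *if a code transfers the validated tasks, what else must it transfer?*

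At zero error the answer is simple. The recurrent-class theorem [1, Thm. 6], applied to the block channel, shows that one finite task with distinct rows forces lossless reconstruction, and hence forces every task. One might therefore expect each code to have a label of its own that describes its tasks. With vanishing error this is false. A code may alter a few symbols, at locations that one task is too noisy to find and another task is not.

Related work concerns the rate needed for one task. Full-Model Transfer is blind compression of a classical ensemble, for which Koashi and Imoto found the optimal rate [4]. Anshu, Leung, and Touchette proved bounds at constant error [5], and Kuroiwa recently proved an exponential strong converse [6]. The setting is also an instance of remote channel synthesis [7]. The optimal rate is $H(X)$ for every finite task with distinct rows, so it cannot tell which of these tasks force which others.

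The order that answers our question weakens the less-noisy order of Körner and Marton [8], [9]. Comparisons of divergence from a fixed input symbol also occur in covert communication, where they determine whether a key is needed [11]. We have not found an earlier characterization of when undetectability through one channel implies undetectability through another, for all block perturbations.

**Contributions.**

1) *One Validated Task.* For arbitrary finite tasks, $Q$ forces $V$ if $\kappa(Q,V)<1$ and does not if $\kappa(Q,V)>1$ (Theorem 2). The resulting order is strictly weaker than degradation and the less-noisy order (Proposition 1).

2) *Several Validated Tasks.* For finite tasks with positive entries, we characterize joint forcing up to arbitrarily small noise on the new task (Theorem 3). The criterion is multi-letter, and its one-letter version is insufficient.

3) *Gaussian Transfer Regions.* For binary attributes in independent Gaussian noise, we determine all possible transfer regions up to closure (Theorem 4). In particular, validating $d$ attributes separately guarantees joint transfer only with a factor $d$ loss in signal-to-noise ratio.

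4) *Codes With Prescribed Capability.* The negative results come from one construction. At any rate above $H(X)$, it realizes countably many prescribed divergence constraints in a single compatible code with strong perception (Theorem 1).

Several tools are borrowed. The coordinate-replacement argument is the one used to tensorize the less-noisy order [10]. Hiding a change among many candidate locations follows soft covering [13] and covert pulse-position modulation [12]. We use reverse hypercontractivity [14], [15] in the manner of Liu, van Handel, and Verdú [16], and a concavity theorem of Payaró and Palomar [17].

*Notation:* The alphabet $\mathcal X$ is finite, $|\mathcal X|\ge2$, and the source law $q_0$ is positive. Total variation is $\|P-P'\|=\sup_A|P(A)-P'(A)|$, and $\delta_x$ is a point mass. Rates and $H(X)$ are in bits, and divergences are in nats. A channel $Q$ has rows $Q_x$. We write $Q_{x^n}=\prod_iQ_{x_i}$ and $\mu Q=\sum_{x^n}\mu(x^n)Q_{x^n}$ for $\mu\in\mathcal P(\mathcal X^n)$.

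Sections II and III give the model and the problem. Section IV states the general results, Section V treats examples and the Gaussian case, and Section VI lists what remains open. The longer proofs are in the appendices.

## II. Frozen Code and Transfer Task

### A. Compatible RDP Codes

We use the model of [1], writing $Y^n$ for the reconstruction. An encoder maps $X^n\sim q_0^n$ and a shared seed $K_0$ of rate $R_{c,0}$ to a message $M_0$ of rate $R_0$. The decoder passes a codeword $u^n(M_0,K_0)$ through a memoryless renderer $W_0$. Let $\pi_n$ be the law of $(X^n,Y^n)$, and let $\rho_n$ be the distance of its $Y^n$-marginal from $q_0^n$. *Strong perception* means $\rho_n\to0$.

A single-letter factorization $X-U-Y$ defines an ideal law. Under it, $(M_0,K_0)$ is uniform, and $X^n$ and $Y^n$ are drawn independently from the codeword through $q_0(x|u)$ and $W_0(y|u)$. A code sequence is *compatible* with the factorization if its actual and ideal laws approach each other in total variation.

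Our constructions use one factorization throughout. Fix a test channel $T_0$ with positive entries and $q_0T_0=q_0$. Let $U=(X,Y)\sim q_0(x)T_0(y|x)$, so that $I(X;U)=I(Y;U)=H(X)$. Fix also any $R_0>H(X)$.

**Definition 1 (Pair Code).** A pair code is a code sequence of rates $(R_0,0)$ that is compatible with this factorization, has strong perception, and has vanishing average Hamming distortion.

For pair codes the label $C$ is constant and $R_0>H(X)$. Thus [1, Thm. 8] guarantees only independent tasks and excludes none. No rate below $H(X)$ can transfer a finite task with distinct rows [4], [6].

### B. Transfer Error

A *task* is a channel $Q$ from $\mathcal X$ to $\mathcal S$, with target law $q_0(x)Q_x(s)$. It is *finite* if $\mathcal S$ is finite, and *positive* if in addition all its entries are positive. The only other tasks considered are the Gaussian tasks of Section V-C. The Full-Model Transfer error is

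$$
e_n(Q)=\Big\|\sum_{x^n}\pi_n(x^n,y^n)Q_{x^n}(s^n)-q_0^n(y^n)Q_{y^n}(s^n)\Big\|,
$$

and the code sequence *transfers* $Q$ if $e_n(Q)\to0$.

For a law $\pi$ of $(X^n,Y^n)$, let $\mu_{y^n}$ be the conditional law of $X^n$ given $Y^n=y^n$. Define

$$
\Delta(\pi,Q)=\mathsf E\,\|\mu_{Y^n}Q-Q_{Y^n}\|,\qquad
\bar F(\pi,Q)=\mathsf E\,D(\mu_{Y^n}Q\,\|\,Q_{Y^n}).
$$

The quantity $\Delta$ is the distance between two images of $\pi$. In one, $S^n$ is drawn from $Q_{X^n}$; in the other, from $Q_{Y^n}$. Contraction of total variation and the triangle inequality give

$$
|e_n(Q)-\Delta(\pi_n,Q)|\le\rho_n\le e_n(Q),\qquad
|\Delta(\pi,Q)-\Delta(\pi',Q)|\le2\|\pi-\pi'\|. \tag{1}
$$

With Pinsker's inequality, it follows that for every law $\pi'$,

$$
e_n(Q)\le\rho_n+2\|\pi_n-\pi'\|+\sqrt{\bar F(\pi',Q)/2}. \tag{2}
$$

## III. Problem Statement

**Definition 2 (Certification).** Tasks $Q^{(1)},\dots,Q^{(m)}$ *certify* $V$ if every code sequence that transfers all of them also transfers $V$.

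No rate or compatibility condition is imposed here. Our positive results hold for every block channel from $X^n$ to $Y^n$, and our counterexamples are pair codes. The results on certification therefore hold for every class of codes between these two.

**Definition 3 (Pattern and Visibility).** A pattern of length $k$ is a pair $\omega=(y^k,\mu)$ with $y^k\in\mathcal X^k$ and $\mu\in\mathcal P(\mathcal X^k)$. Its visibility to $Q$ is

$$
F_\omega(Q)=D(\mu Q\,\|\,Q_{y^k})\in[0,\infty].
$$

A pattern describes a reconstruction $y^k$ whose underlying source string has law $\mu$. Patterns of length one define the following coefficient.

**Definition 4 (Anchored Coefficient).** For finite tasks $Q$ and $V$, let $\kappa(Q,V)$ be the infimum of the numbers $\lambda>0$ such that

$$
D(\nu V\|V_y)\le\lambda\,D(\nu Q\|Q_y)\qquad\text{for all }\nu\in\mathcal P(\mathcal X),\ y\in\mathcal X. \tag{3}
$$

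We allow $\infty\le\infty$ in (3) and set $\inf\emptyset=\infty$.

The less-noisy order requires $D(\nu V\|\nu'V)\le D(\nu Q\|\nu'Q)$ for all $\nu$ and $\nu'$ [8], [9]. The condition $\kappa\le1$ keeps only the inequalities in which $\nu'$ is a point mass.

## IV. Main Results

We first construct codes with prescribed capability. We then show that, apart from boundary cases, these codes account for every failure of certification.

### A. Codes With Prescribed Capability

**Theorem 1 (Realization of Visibility Constraints).** *Let $\omega_1,\omega_2,\dots$ be patterns, not necessarily distinct, let $\theta_1,\theta_2,\dots\in[0,\infty)$, and let $a\ne b$ be source letters. There is a pair code such that, for every finite or Gaussian task $Q$:*

*(i) $e_n(Q)\to0$ if $Q_a\ll Q_b$ and $F_{\omega_j}(Q)\le\theta_j$ for all $j$;*

*(ii) $e_n(Q)\to1$ if $F_{\omega_j}(Q)>\theta_j$ for some $j$.*

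Appendix A contains the proof. The code places $L$ copies of a pattern at one of about $e^{L\theta}$ locations, and a task can find the location when its visibility exceeds $\theta$. The main obstacle is perception, since the alteration may be detectable from the source marginal alone. We remove this obstacle by changing one further symbol, which randomizes a hash that selects the altered window.

For positive and Gaussian tasks, $Q_a\ll Q_b$ is automatic. Within these classes the theorem identifies the transferred tasks exactly.

### B. Certification by One Task

**Theorem 2 (Single-Letter Certification Criterion).** *Let $Q$ and $V$ be finite tasks.*

*(i) If $\kappa(Q,V)<1$, there is a constant $K=K(Q,V)$ such that every code of every blocklength satisfies*

$$
e_n(V)\le K\sqrt{e_n(Q)}.
$$

*(ii) If $\kappa(Q,V)>1$, some pair code has $e_n(Q)\to0$ and $e_n(V)\to1$.*

*(iii) Among tasks with a given finite output alphabet, the closure of the set certified by $Q$ is $\{V:\kappa(Q,V)\le1\}$.*

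*Proof.* Part (i) is proved in Appendix B.

For (ii), choose $\nu$ and $y$ with $D(\nu V\|V_y)>D(\nu Q\|Q_y)=:\theta$. Then $\theta<\infty$ and $\nu\ne\delta_y$. Hence some $a\ne y$ has $\nu(a)>0$, and this letter satisfies $Q_a\ll Q_y$. Apply Theorem 1 with $b=y$, the pattern $(y,\nu)$, and the threshold $\theta$.

For (iii), the set $\{V:\kappa(Q,V)\le1\}$ is closed by lower semicontinuity of divergence. By (ii), it contains every certified task. Conversely, let $\mathsf N_\eta$ be the channel that replaces its input by a uniform symbol with probability $\eta\in(0,1)$. If $\kappa(Q,V)\le1$, convexity of divergence gives $\kappa(Q,V\mathsf N_\eta)\le1-\eta$. Thus $Q$ certifies $V\mathsf N_\eta$, which tends to $V$ as $\eta\to0$. ∎

The criterion does not involve $q_0$. It also shows how much zeros in a task can matter. If $Q$ reveals $X$ with any positive probability and erases it otherwise, then $D(\nu Q\|Q_y)=\infty$ unless $\nu=\delta_y$. Such a task certifies every finite task.

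**Remark 1 (The Boundary).** When $\kappa(Q,V)=1$, Appendix B gives $e_n(V)\le K\sqrt{n\,e_n(Q)}$. Hence $V$ transfers whenever $e_n(Q)=o(1/n)$. We do not know whether $e_n(Q)\to0$ always suffices.

### C. Certification by Several Tasks

Small total variation does not imply small divergence. The next lemma shows that it does after two modifications: an event of small probability is altered, and a little noise is added to the task. One alteration serves several tasks at once.

Call a channel $\mathsf N$ a *smoothing* of $Q$ if there is $c>0$ with the following property. For every $n$ and $x^n$, let $S^n\sim Q_{x^n}$, and let $\bar S^n$ be obtained by applying $\mathsf N$ to each letter. Then, for every measurable set $\mathcal G$,

$$
\mathsf E\ln\mathsf P[S^n\in\mathcal G\mid\bar S^n]\ \ge\ \frac1c\ln\mathsf P[S^n\in\mathcal G]. \tag{4}
$$

Appendix C verifies that $\mathsf N_\eta$ is a smoothing of every finite task.

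**Lemma 1 (From Total Variation to Divergence).** *Suppose a code sequence transfers $Q^{(1)},\dots,Q^{(m)}$, and let $\mathsf N^{(j)}$ be a smoothing of $Q^{(j)}$. Then there are laws $\pi_n'$ such that*

$$
\|\pi_n-\pi_n'\|\to0\qquad\text{and}\qquad \bar F(\pi'_n,Q^{(j)}\mathsf N^{(j)})\to0\quad\text{for all }j.
$$

**Theorem 3 (Joint Certification).** *For positive tasks $Q^{(1)},\dots,Q^{(m)}$ and $V$, the following are equivalent:*

*(i) $F_\omega(V)\le\max_jF_\omega(Q^{(j)})$ for every pattern $\omega$ of every length;*

*(ii) $Q^{(1)},\dots,Q^{(m)}$ certify $V\mathsf N_\eta$ for every $\eta\in(0,1)$.*

*If these conditions fail, some pair code transfers every $Q^{(j)}$ and has $e_n(V)\to1$.*

Both statements are proved in Appendix C. For $m=1$, patterns of length one suffice, by Lemma 2 in Appendix B. Section V-B shows that they do not suffice for $m=2$.

## V. Examples and Gaussian Specialization

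### A. A Task That Certifies a More Informative Task

Let $\mathcal X=\{0,1\}$ and $0<\xi<\beta<1/2$. Let $V$ be the binary symmetric channel $\mathrm{BSC}(\beta)$. Let $Q$ reveal the output of $\mathrm{BSC}(\xi)$ with probability $p>0$ and erase it otherwise. Put $\Psi(\beta)=(1-2\beta)\ln\frac{1-\beta}{\beta}$.

**Proposition 1 (Binary Anchored Coefficient).** *For these tasks, $\kappa(Q,V)=\Psi(\beta)/(p\,\Psi(\xi))$.*

*Proof.* By symmetry, take $y=0$ and $\nu=\mathrm{Bern}(t)$. Let $g_\beta(t)=D(\nu V\|V_0)$, so that $D(\nu Q\|Q_0)=p\,g_\xi(t)$. We have $g_\beta(0)=g_\beta'(0)=0$, $g_\beta(1)=\Psi(\beta)$, and

$$
g_\beta''(t)=\frac{4}{(1-2\beta)^{-2}-(1-2t)^2}.
$$

Set $\phi=\frac{\Psi(\beta)}{\Psi(\xi)}g_\xi-g_\beta$. Since $\phi(0)=\phi(1)=0$ and $\phi''$ is symmetric about $1/2$, so is $\phi$. Hence $\phi'(0)=\phi'(1/2)=0$. The ratio $g_\beta''/g_\xi''$ increases on $[0,1/2]$, so $\phi''$ changes sign there once, from positive to negative. Therefore $\phi'\ge0$ on $[0,1/2]$. It follows that $\phi\ge0$ on $[0,1]$, with equality at $t=1$. ∎

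Take $\xi=10^{-3}$, $\beta=1/4$, and $p=1/10$. Then $\kappa\approx0.80$, so $Q$ certifies $V$. For a uniform source, $I(X;S)$ is about $0.099$ bits under $Q$ and $0.189$ bits under $V$. Thus $Q$ is neither less noisy nor more capable than $V$, and $V$ is not a degradation of $Q$.

Next, fix $\beta_0\in(0,1/2)$ and apply Theorem 1 to the pattern $(0,\delta_1)$ with threshold $\Psi(\beta_0)$. For $\beta\in(0,1/2)$, the resulting code transfers $\mathrm{BSC}(\beta)$ exactly when $\beta\ge\beta_0$. No function $C'$ of $X$ describes this family through $X-C'-S$, because that condition holds for all such $\beta$ or for none.

### B. Two Tasks Need Not Certify Their Random Mixture

Let $\mathcal X=\{0,1,2\}$. For $j=1,2$, let $Q^{(j)}_x$ be $\mathrm{Bern}(3/4)$ if $x=j$ and $\mathrm{Bern}(1/2)$ otherwise. Let $V$ choose $j$ by a fair coin and report $j$ together with the output of $Q^{(j)}$. For patterns of length one, $F_\omega(V)$ is the average of the two visibilities, so condition (i) of Theorem 3 holds at length one.

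Now take $y^2=(0,0)$ and $\mu=(1-t)\delta_{(0,0)}+t\delta_{(1,2)}$. For a positive task $W$,

$$
F_\omega(W)=\frac{t^2}{2}\chi^2\big(W_{(1,2)}\,\|\,W_{(0,0)}\big)+O(t^3).
$$

The $\chi^2$-divergence equals $1/4$ for each $Q^{(j)}$ and $(9/8)^2-1=17/64$ for $V$. Condition (i) therefore fails for small $t$. Some pair code transfers both tasks and has error tending to one on their mixture. This parallels the failure of concavity of mutual information for non-Gaussian channels found in [18].

### C. Gaussian Attribute Tasks

Let $\mathcal X=\{0,1\}^d$, so that a source letter consists of attributes $X(1),\dots,X(d)$, which may be dependent. For $\gamma\in\mathbb R_+^d$, the *Gaussian task* $G^\gamma$ reports

$$
S(j)=\sqrt{\gamma_j}\,X(j)+Z_j,\qquad j=1,\dots,d,
$$

where the $Z_j$ are independent standard Gaussian variables. The *transfer region* of a code sequence is $\mathcal T=\{\gamma:e_n(G^\gamma)\to0\}$. A set $\mathcal K\subseteq\mathbb R_+^d$ is *down-closed* if $0\le\gamma'\le\gamma\in\mathcal K$ implies $\gamma'\in\mathcal K$.

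**Theorem 4 (Classification of Gaussian Transfer Regions).**

*(i) For every code sequence with strong perception, $\mathcal K=\operatorname{cl}\mathcal T$ is nonempty, convex, and down-closed. Moreover, $s\mathcal K\subseteq\mathcal T$ for all $s\in(0,1)$.*

*(ii) For every nonempty closed, convex, down-closed set $\mathcal K\subseteq\mathbb R_+^d$, there is a pair code with $e_n(G^\gamma)\to0$ for $\gamma\in\mathcal K$ and $e_n(G^\gamma)\to1$ for $\gamma\notin\mathcal K$.*

Appendix D contains the proof. The convexity in (i) does not come from time sharing, since the code is fixed.

**Corollary 1 (Joint Certification of Gaussian Tasks).** *The closure of the set of $\gamma$ for which $G^\gamma$ is certified by $G^{\gamma^{(1)}},\dots,G^{\gamma^{(m)}}$ is*

$$
\{\gamma\ge0:\ \gamma\le\bar\gamma\text{ for some }\bar\gamma\in\operatorname{conv}(\gamma^{(1)},\dots,\gamma^{(m)})\}.
$$

*Proof.* Call this set $\mathcal K_0$. A code that transfers a task has strong perception by (1). Part (i) of Theorem 4 therefore certifies $s\mathcal K_0$ for all $s<1$. Part (ii), applied to $\mathcal K_0$, excludes every point outside it. ∎

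For example, suppose each attribute has been validated alone at signal-to-noise ratio $g$. Conditioning on all $d$ attributes at a common ratio is then guaranteed below $g/d$. One code passes all $d$ validations and has error tending to one at every common ratio above $g/d$.

## VI. Concluding Remarks

For a factorization, [1] describes the transferable tasks by a label. For a block code, the corresponding description is a family of divergence constraints. The constraints are single-letter for one validated finite task, and they reduce to convex geometry for Gaussian attributes.

Two questions remain open. The first is whether the boundary case $\kappa=1$ always implies certification. The second is whether the criterion of Theorem 3 can be reduced to patterns of bounded length.

## Appendix A: Proof of Theorem 1

We build a law $\tilde\pi_n$ by drawing $Y^n\sim q_0^n$ and altering a few of its letters to obtain $X^n$. We then turn this law into a code.

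The construction has a stage parameter $r$, which will grow slowly with $n$. Let $\mathcal Q_r$ be the set of tasks such that $\chi^2(Q_x\|Q_y)\le r$ whenever $Q_x\ll Q_y$. Each finite or Gaussian task lies in $\mathcal Q_r$ for all large $r$.

### A. Hiding One Pattern

Fix a pattern $\omega=(y^k,\mu)$, a threshold $\theta$, and an integer $L\ge r^2$. Set $M=\lceil e^{L(\theta+2/r)}\rceil$. Start with a string consisting of $M$ groups, each made of $L$ copies of $y^k$. Choose one group uniformly and replace its copies by independent samples from $\mu$.

Let $P_0$ and $P_1$ be the output laws through $Q$ before and after this alteration. Let $\Lambda\in[0,\infty]$ be the likelihood ratio of $\mu Q$ to $Q_{y^k}$, and let $\Lambda_g$ be the product of the $L$ ratios in group $g$.

Suppose $Q\in\mathcal Q_r$ and $F_\omega(Q)\le\theta$. Every $x^k$ in the support of $\mu$ then has $Q_{x_i}\ll Q_{y_i}$ for all $i$. Convexity gives $\mathsf E_0\Lambda^2\le(1+r)^k$. Since $z\ln^2z\le1+z^2$, the variance of $\ln\Lambda$ under $\mu Q$ is at most $v=1+(1+r)^k$. With $\tau=e^{L(\theta+1/r)}$, Chebyshev's inequality gives

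$$
\mathsf E_0\big[\Lambda_g\mathbf 1\{\Lambda_g>\tau\}\big]\le vr^2/L.
$$

Under $P_0$, the variables $\Lambda_g\mathbf 1\{\Lambda_g\le\tau\}$ are independent with variance at most $\tau$. Since $dP_1/dP_0=M^{-1}\sum_g\Lambda_g$,

$$
\|P_1-P_0\|\le\tfrac12\sqrt{\tau/M}+vr^2/L\le r^{-2}. \tag{5}
$$

The last inequality holds for a sufficiently large $L$ depending only on $r$ and $k$. We fix such an $L$.

Suppose instead that $F_\omega(Q)>\theta$, and consider the event $\{\max_g\Lambda_g>e^{L(\theta+3/r)}\}$. By Markov's inequality, its $P_0$-probability is at most $2e^{-L/r}\le2e^{-r}$. Under $\mu Q$, the variable $\ln\Lambda$ has mean $F_\omega(Q)$, possibly infinite, and an integrable negative part. The law of large numbers in the altered group shows that the $P_1$-probability of the event tends to one. Thus

$$
\|P_1-P_0\|\to1\qquad\text{as }r\to\infty. \tag{6}
$$

### B. Altering One Window

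Consider the $r$ starting strings associated with $(\omega_j,\theta_j)$ for $j\le r$. Choose a length $\ell=\ell_r$ such that, with probability at least $1-1/r$, a window drawn from $q_0^\ell$ contains enough of each letter to form all of them on disjoint positions. The positions need not be adjacent or in order.

To *alter a window*, select these positions by a fixed rule and perform the $r$ alterations independently. If there are too few letters, do nothing.

Let $\hat q$ be the law of an altered window. Choose $B=B_r$ with $\chi^2(\hat q\|q_0^\ell)/B\le r^{-2}$. If one of $B$ independent windows is chosen uniformly and altered, the resulting law has $\chi^2$-divergence exactly $\chi^2(\hat q\|q_0^\ell)/B$ from $q_0^{B\ell}$. Its total variation distance from $q_0^{B\ell}$ is therefore at most $1/r$.

### C. Restoring the Source Marginal

The index of the altered window must be nearly uniform given the rest of $X^n$, to preserve the source law. It must also be known given $Y^n$, to preserve (6).

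Split $Y^n$ into a prefix of length $n'=n-B\ell$ and $B$ windows indexed modulo $B$. Define

$$
h(z^{n'})=\sum_{i\le n'}i\,\mathbf 1\{z_i=b\}\bmod B,\qquad J=h(Y^{n'}).
$$

Obtain $X^n$ from $Y^n$ by two changes. First, alter window $J$. Second, choose $I$ uniformly among the prefix positions with $Y_i=b$, if there are any, and set $X_I=a$.

Let $n_b(\cdot)$ count occurrences of $b$. Whenever $x_i=a$,

$$
\mathsf P[X^{n'}=x^{n'},I=i]=q_0^{n'}(x^{n'})\,\frac{q_0(b)}{q_0(a)\,(n_b(x^{n'})+1)}.
$$

On this event, $J\equiv h(x^{n'})+i$. Consequently,

$$
\frac{\mathsf P[X^{n'}=x^{n'},J=j]}{q_0^{n'}(x^{n'})}\ \ge\
\frac{q_0(b)\,\big|\{i:x_i=a,\ i\equiv j-h(x^{n'})\}\big|}{q_0(a)\,(n_b(x^{n'})+1)}.
$$

Apply the law of large numbers in each of the $B$ residue classes. For fixed $r$, the right side tends to $1/B$ in $q_0^{n'}$-probability, simultaneously for all $j$. Hence the law of $(X^{n'},J)$ approaches the product of $q_0^{n'}$ and the uniform law in total variation.

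Given $(X^{n'},J)$, the windows of $X^n$ are independent, with law $\hat q$ at index $J$ and $q_0^\ell$ elsewhere. The law of $X^n$ is therefore within $2/r$ of $q_0^n$ for all large $n$.

We next estimate $\Delta$. Given $Y^n$, the prefix change and the $r$ alterations are independent and act on known disjoint positions. The conditional total variation is thus at most the sum, and at least the maximum, of their individual contributions.

If $Q\in\mathcal Q_r$ and $Q_a\ll Q_b$, the prefix change has $\chi^2$-divergence $\chi^2(Q_a\|Q_b)/n_b(Y^{n'})\le r/n_b(Y^{n'})$. Its average contribution is at most $1/r$ for all large $n$, uniformly over such $Q$.

Choose a strictly increasing sequence $n_r\ge2^{\ell_r+1}$ such that both large-$n$ estimates hold for $n\ge n_r$. Use stage $r$ when $n_r\le n<n_{r+1}$. The resulting laws $\tilde\pi_n$ have the following properties:

- The $Y^n$-marginal equals $q_0^n$, and the $X^n$-marginal approaches $q_0^n$.
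- The strings $X^n$ and $Y^n$ differ in at most $\log_2n$ positions.
- In case (i), $\Delta(\tilde\pi_n,Q)\le2/r$ for all large $r$, by (5).
- In case (ii), $\Delta(\tilde\pi_n,Q)\to1$, by (6).

### D. The Compatible Code

By typicality of $Y^n$ and the bound on the number of changes, $\tilde\pi_n$ has mass $1-o(1)$ on a set of at most $2^{n(H(X)+o(1))}$ pairs. Round their probabilities down to multiples of $1/\lfloor2^{nR_0}\rfloor$, and assign all remaining mass to one of them. Since $R_0>H(X)$, the rounded law $\bar\pi_n$ satisfies $\|\bar\pi_n-\tilde\pi_n\|\to0$.

List the pairs, with their multiplicities, as codewords $u^n(m_0)=(x^n(m_0),y^n(m_0))$. In the factorization of Section II-A, both $q_0(x|u)$ and $W_0(y|u)$ are coordinate projections. The ideal law of $(X^n,Y^n)$ is therefore $\bar\pi_n$.

Let the encoder be the ideal conditional law of $M_0$ given $X^n$, defined arbitrarily on strings of ideal probability zero. The distance between the actual and ideal laws then equals the distance between their $X^n$-marginals, which vanishes. Thus the code is compatible and $\|\pi_n-\tilde\pi_n\|\to0$. Strong perception and vanishing Hamming distortion follow, and (1) gives (i) and (ii). ∎

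## Appendix B: Proof of Theorem 2(i)

For $\alpha\in(0,1)$, let $A_\alpha(p,q)=\sum_sp(s)^\alpha q(s)^{1-\alpha}$ and $D_\alpha=(\alpha-1)^{-1}\ln A_\alpha$. Let $D_1=D$.

**Lemma 2 (Anchored Tensorization).** *Fix $\alpha\in(0,1]$, a string $y^n$, sets $\mathcal A_i\subseteq\mathcal X$, and finite channels $V^i$ and $Q^i$ on $\mathcal X$. Suppose that*

$$
D_\alpha(\nu V^i\|V^i_{y_i})\le D_\alpha(\nu Q^i\|Q^i_{y_i})
$$

*for all $i$ and all $\nu\in\mathcal P(\mathcal A_i)$. Then the same inequality holds for the product channels, with reference input $y^n$ and any $\mu\in\mathcal P(\prod_i\mathcal A_i)$.*

*Proof.* Replace the channels one coordinate at a time. Suppose coordinate $i$ uses a channel $W$. Let $p$ and $q$ be the laws of the other outputs under the inputs $\mu$ and $y^n$. Let $\nu_z\in\mathcal P(\mathcal A_i)$ be the posterior of $X_i$, under $\mu$, given that those outputs equal $z$. None of these objects depends on $W$.

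The reference output law is a product. For $\alpha<1$, the full affinity is therefore

$$
\sum_zp(z)^\alpha q(z)^{1-\alpha}A_\alpha(\nu_zW,W_{y_i}).
$$

For $\alpha=1$, the full divergence is $D(p\|q)+\sum_zp(z)D(\nu_zW\|W_{y_i})$. In both cases, changing $W$ from $Q^i$ to $V^i$ does not increase $D_\alpha$. ∎

### A. Removing Singular Changes

Write $e=e_n(Q)$ and $\mathcal A_y=\{x:Q_x\ll Q_y\}$. Let $c>0$ be the minimum of $Q_x(\{s:Q_y(s)=0\})$ over pairs with $x\notin\mathcal A_y$. Set $c=1$ if there is no such pair.

Let $\mathcal B$ be the event that $X_i\notin\mathcal A_{Y_i}$ for some $i$. The event $\{Q_{Y^n}(S^n)=0\}$ has target probability zero and actual probability at least $c\,\pi_n(\mathcal B)$. Hence $\pi_n(\mathcal B)\le e/c$.

Define $\pi'$ by replacing $X^n$ with $Y^n$ on $\mathcal B$. By (1),

$$
\|\pi_n-\pi'\|\le e/c,\qquad \Delta(\pi',Q)\le4e/c. \tag{7}
$$

### B. Passing to a Rényi Order Below One

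Choose $\lambda\in(0,1)$ satisfying (3). If $x\in\mathcal A_y$, then (3) gives $V_x\ll V_y$. Thus there is a constant $\Gamma\ge1$ that bounds all likelihood ratios $\nu Q/Q_y$ and $\nu V/V_y$ with $\nu\in\mathcal P(\mathcal A_y)$.

Define

$$
f_\alpha(z)=\frac{\alpha z+1-\alpha-z^\alpha}{\alpha(1-\alpha)},\qquad f_1(z)=z\ln z-z+1.
$$

Taylor's formula gives

$$
f_\alpha(z)=(z-1)^2\int_0^1(1-t)(1-t+tz)^{\alpha-2}\,dt.
$$

For $(\alpha,z)\in[1/2,1]\times[0,\Gamma]$, the integrand is at most $(1-t)^{-1/2}$. The integral is therefore continuous and positive on this compact set. Hence some $\alpha\in[1/2,1)$ satisfies

$$
\sqrt\lambda\,f_1\le f_\alpha\le f_1/\sqrt\lambda\qquad\text{on }[0,\Gamma].
$$

If $p\ll q$, then $\sum qf_1(p/q)=D(p\|q)$ and $\sum qf_\alpha(p/q)=(1-A_\alpha(p,q))/(\alpha(1-\alpha))$. Combining these facts with (3) yields

$$
A_\alpha(\nu V,V_y)\ge A_\alpha(\nu Q,Q_y)\qquad\text{for all }y\text{ and }\nu\in\mathcal P(\mathcal A_y).
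$$

Lemma 2 extends this inequality to every conditional law $\mu_{y^n}$ of $\pi'$.

### C. Returning to Total Variation

Since $p^\alpha q^{1-\alpha}\ge\min(p,q)$, we have $1-A_\alpha\le\|p-q\|$. The weighted arithmetic–geometric mean inequality gives $A_\alpha\le2(1-\alpha)A_{1/2}+2\alpha-1$. Also $\|p-q\|^2\le2(1-A_{1/2})$. Hence

$$
(1-\alpha)\|p-q\|^2\le1-A_\alpha(p,q)\le\|p-q\|.
$$

Averaging over $y^n$ and applying Jensen's inequality gives $\Delta(\pi',V)\le\sqrt{\Delta(\pi',Q)/(1-\alpha)}$. By (1) and (7),

$$
e_n(V)\le e+\frac{2e}{c}+\sqrt{\frac{4e}{c(1-\alpha)}}.
$$

Since $e\le1$, this proves (i). ∎

For Remark 1, take $\lambda=1$ and apply Lemma 2 with $\alpha=1$. On $[0,\Gamma^n]$, we have $z\ln z\le(1+n\ln\Gamma)(z-1)^+$. Therefore

$$
\bar F(\pi',V)\le\bar F(\pi',Q)\le(1+n\ln\Gamma)\,\Delta(\pi',Q).
$$

The stated bound follows from (2) and (7).

## Appendix C: Proofs for Joint Certification

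### A. The Channel $\mathsf N_\eta$ Is a Smoothing

This is a case of reverse hypercontractivity [15]. We include a short proof.

Fix an input letter and let $c=\eta/|\mathcal S|$. Bayes' rule gives $P(s|\bar s)\ge cP(s)$. We may thus write $P(s|\bar s)=cP(s)+(1-c)P'(s|\bar s)$, where $P'$ averages over $\bar s$ to $P(s)$. We claim that every $g>0$ satisfies

$$
\mathsf E\ln\mathsf E[g(S)\mid\bar S]\ge\ln\|g\|_c,\qquad \|g\|_c:=(\mathsf E\,g(S)^c)^{1/c}. \tag{8}
$$

The function

$$
\psi(z)=\ln(c+(1-c)z)-\frac{z^c-1}{c}+c(z-1)
$$

has $\psi(1)=\psi'(1)=0$. It is convex because $(c+(1-c)z)^2\ge(1-c)z\cdot z^{1-c}$. Hence $\psi\ge0$. Normalize so that $\mathsf Eg=1$. Jensen's inequality for $P'$ then gives

$$
\mathsf E\ln\mathsf E[g\mid\bar S]\ge\mathsf E\ln(c+(1-c)g)\ge\frac{\mathsf Eg^c-1}{c}\ge\ln\|g\|_c.
$$

For $n$ independent pairs, apply the induction hypothesis to the first $n-1$ coordinates given $\bar S_n$. Then use concavity of $\|\cdot\|_c$ on positive functions, followed by (8):

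$$
\mathsf E\ln\mathsf E[g\mid\bar S^n]\ge\mathsf E\ln\mathsf E\big[\|g(\cdot,S_n)\|_c\,\big|\,\bar S_n\big]\ge\ln\|g\|_c.
$$

Letting $g$ decrease to the indicator of $\mathcal G$ proves (4).

### B. Proof of Lemma 1

By (1), $\epsilon_n=\sum_j\Delta(\pi_n,Q^{(j)})\to0$. Choose $\zeta=\zeta_n\in(0,1/2)$ with $\zeta\to0$ and $\epsilon_n/\zeta^3\to0$.

Fix $y^n$ and write $\mu=\mu_{y^n}$. In terms of densities, define

$$
\mathcal G_j=\{s^n:(\mu Q^{(j)})(s^n)\le(1+\zeta)Q^{(j)}_{y^n}(s^n)\}.
$$

Its complement has $\mu Q^{(j)}$-probability at most $(2/\zeta)\|\mu Q^{(j)}-Q^{(j)}_{y^n}\|$. Call $x^n$ *bad* if $Q^{(j)}_{x^n}(\mathcal G_j)<1-\zeta$ for some $j$. By Markov's inequality, the $\pi_n$-probability that $X^n$ is bad is at most $2\epsilon_n/\zeta^2$.

If $\mu(\text{bad})\le\zeta$, let $\mu'$ be $\mu$ conditioned on the other strings. Otherwise let $\mu'=\delta_{y^n}$. In both cases $\|\mu-\mu'\|\le\mu(\text{bad})/\zeta$. These conditional laws, with the original $Y^n$-marginal, define $\pi_n'$, and

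$$
\|\pi_n-\pi_n'\|\le2\epsilon_n/\zeta^3\to0.
$$

The divergence is zero in the second case. In the first case, fix $j$, drop it from the notation, and put $\bar Q=Q\mathsf N$. Draw $X^n\sim\mu'$, then $S^n$, then $\bar S^n$. Let $H=\mathsf P[S^n\in\mathcal G\mid X^n,\bar S^n]$.

Since $\mu'\le\mu/(1-\zeta)$, the restriction of $\mu'Q$ to $\mathcal G$ is at most $\frac{1+\zeta}{1-\zeta}Q_{y^n}$. Applying $\mathsf N$ to both measures gives

$$
(\mu'\bar Q)(\bar s^n)\;\mathsf E[H\mid\bar S^n=\bar s^n]\le\frac{1+\zeta}{1-\zeta}\,\bar Q_{y^n}(\bar s^n).
$$

Take logarithms and expectations, apply Jensen's inequality, and then apply (4) given $X^n$:

$$
D(\mu'\bar Q\|\bar Q_{y^n})\le\ln\frac{1+\zeta}{1-\zeta}-\mathsf E\ln H
\le\ln\frac{1+\zeta}{1-\zeta}+\frac1c\ln\frac1{1-\zeta}.
$$

The bound does not depend on $y^n$ and tends to zero. ∎

### C. Proof of Theorem 3

Suppose (i) fails at a pattern $\omega$. Apply Theorem 1 with $\theta=\max_jF_\omega(Q^{(j)})$. The resulting code transfers every $Q^{(j)}$ and has $e_n(V)\to1$. By continuity, $F_\omega(V\mathsf N_\eta)>\theta$ for small $\eta$, so (ii) also fails.

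Now assume (i). Let $w>0$ be the smallest entry of the given tasks, and put $\varphi(t)=(1-t)^2/(1+t/w)$. If $p$ and $q$ have entries at least $w$, then for every law $\sigma$,

$$
\varphi(t)D(p\|q)\le D\big((1-t)p+t\sigma\,\|\,(1-t)q+t\sigma\big)\le(1-t)D(p\|q). \tag{9}
$$

The upper bound is convexity. For the lower bound, use

$$
D(p\|q)=\int_0^1(1-u)\sum_s\frac{(p(s)-q(s))^2}{(1-u)q(s)+up(s)}\,du.
$$

Mixing with $\sigma$ multiplies each numerator by $(1-t)^2$ and each denominator by at most $1+t/w$.

Given $\eta$, choose $t\in(0,1)$ with $\varphi(t)\ge1-\eta$. Then choose $\varepsilon\in(0,1)$ with $\varphi(\varepsilon)\ge1-t$.

For a pattern $\omega=(y^n,\mu)$, let $\omega_t$ be obtained by independently resetting each $X_i$ to $y_i$ with probability $t$. Observing $\omega_t$ through $W$ is the same as observing $\omega$ through the channels $x\mapsto(1-t)W_x+tW_{y_i}$. Therefore

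$$
F_\omega(V\mathsf N_\eta)\le F_{\omega_t}(V)\le\max_jF_{\omega_t}(Q^{(j)})\le\max_jF_\omega(Q^{(j)}\mathsf N_\varepsilon).
$$

The middle inequality is (i). The outer inequalities follow from (9) and Lemma 2.

Hence $\bar F(\pi,V\mathsf N_\eta)\le\sum_j\bar F(\pi,Q^{(j)}\mathsf N_\varepsilon)$ for every $\pi$. If a code transfers all the $Q^{(j)}$, then $\rho_n\to0$ by (1). Lemma 1 and (2) now give $e_n(V\mathsf N_\eta)\to0$. ∎

## Appendix D: Proof of Theorem 4

We use two published results.

- *Reverse hypercontractivity* [14]. Let $Z$ and $Z'$ be independent standard Gaussian vectors, let $s\in(0,1)$, and put $\bar Z=\sqrt s\,Z+\sqrt{1-s}\,Z'$. For bounded $g\ge0$, we have $\mathsf E\ln\mathsf E[g(Z)|\bar Z]\ge\frac1{1-s}\ln\mathsf E\,g(Z)^{1-s}$.
- *Concavity* [17, Thm. 5]; see also [18, proof of Prop. 2.1]. Let $A$ be a finitely supported random vector independent of $Z$. Then $\lambda\mapsto I(A;\operatorname{diag}(\sqrt\lambda)A+Z)$ is concave on the nonnegative orthant.

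### A. Necessity

By the first result, the channel $S\mapsto\sqrt s\,S+\sqrt{1-s}\,Z'$ is a smoothing of $G^\gamma$ with $c=1-s$. It turns $G^\gamma$ into $G^{s\gamma}$.

For a pattern $\omega=(y^k,\mu)$ and $X^k\sim\mu$,

$$
F_\omega(G^\gamma)=\frac12\sum_{j=1}^d\gamma_j\sum_{i=1}^k\mathsf E\big(X_i(j)-y_i(j)\big)^2-I(X^k;S^k).
$$

This is convex in $\gamma$ by the second result, and nondecreasing in each $\gamma_j$ by data processing. Both properties pass to $\bar F(\pi,G^\gamma)$.

Strong perception gives $0\in\mathcal T$. Let $\bar\gamma=\sum_l\lambda_l\gamma^{(l)}$ be a convex combination of points of $\mathcal T$, and let $0\le\gamma\le s\bar\gamma$ with $s\in(0,1)$. For the laws $\pi_n'$ of Lemma 1,

$$
\bar F(\pi_n',G^\gamma)\le\sum_l\lambda_l\,\bar F(\pi_n',G^{s\gamma^{(l)}})\to0.
$$

By (2), $\gamma\in\mathcal T$.

Now suppose $0\le\gamma'\le\gamma\in\operatorname{cl}\operatorname{conv}\mathcal T$ and $s\in(0,1)$. Some $\bar\gamma\in\operatorname{conv}\mathcal T$ satisfies $\bar\gamma\ge\sqrt s\,\gamma$. Then $s\gamma'\le\sqrt s\,\bar\gamma$, so $s\gamma'\in\mathcal T$. Letting $s\to1$ shows that $\gamma'\in\mathcal K$. Thus $\mathcal K=\operatorname{cl}\operatorname{conv}\mathcal T$, this set is down-closed, and $s\mathcal K\subseteq\mathcal T$.

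### B. Realization

For each nonzero $w\in\mathbb Z_+^d$, put $\theta_w=\frac12\sup_{\gamma\in\mathcal K}w\cdot\gamma$. Let $\omega_w$ be the pattern whose reference string is all zero and whose $\mu$ is a point mass. The string carrying this mass consists of $w_j$ copies of the $j$th unit vector, for each $j$. Then $F_{\omega_w}(G^\gamma)=w\cdot\gamma/2$.

Apply Theorem 1 to all $w$ with $\theta_w<\infty$. If there are none, use the trivial pattern $(y,\delta_y)$ with threshold zero. Every $\gamma\in\mathcal K$ meets all the constraints. It remains to show that every $\gamma\notin\mathcal K$ violates one.

Let $\mathcal J$ be the set of coordinates that are bounded on $\mathcal K$. For $j\notin\mathcal J$, down-closedness puts the whole $j$th nonnegative axis in $\mathcal K$. Since $\mathcal K$ is closed and convex, it is stable under nonnegative translation along that axis. Hence $\mathcal K=\mathcal K'\times\mathbb R_+^{\mathcal J^c}$, where $\mathcal K'$ is compact, convex, and down-closed.

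If $\gamma\notin\mathcal K$, then $\gamma_{\mathcal J}$ lies outside the closed convex set $\mathcal K'-\mathbb R_+^{\mathcal J}$. It is strictly separated from this set by a vector $w$, which must be nonnegative. Because $\mathcal K'$ is compact, $w$ can be taken rational, and hence integral. Extending $w$ by zeros gives $w\cdot\gamma/2>\theta_w$, as required. ∎
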